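\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{ass0}{Assumption 0}
\newtheorem*{ass1}{Assumption 1}
\newtheorem*{ass2}{Assumption 2}
\newtheorem*{rem1}{Remark 1}
\newtheorem*{rem2}{Remark 2}

\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Op}{O_{\mathbb{P}}}

\title{Tree Splits Average Finite Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression tree predicts with a step function, yet the means stored at its nodes carry information about derivatives.
Wycoff proved a convergence rate for the gradient estimate obtained by comparing the means of sibling nodes.
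In this article, we prove that theorem in a few lines.
We pair the points of two siblings so that partners differ in a single coordinate.
This turns the population version of the estimate into an average of ordinary finite differences, to which the one-variable mean value theorem applies.
The argument needs no multivariate expansion, and its bias bound does not involve the aspect ratio of the node, which lowers a factor of the dimension $P$ in the original rate to $\sqrt P$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Regression trees are cheap to fit and widely used, but their predictions have zero gradient almost everywhere.
This would appear to rule out gradient-based tools such as active subspaces \citep{constantine} and integrated gradients \citep{sundararajan}.
\citet{wycoff} observed that a partial derivative can nevertheless be read off each split: subtract the mean response in the left child from that in the right child, and divide by half the width of the parent.
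The main theorem of that paper, its Theorem 4.1, gives the rate at which this Tree-Based Gradient Estimator (TBGE) converges.

In this article, we obtain that rate by comparing the two children point by point before averaging.
Start at a random point of the cut between them, and walk the same random fraction $U$ of the way across each child.
The two endpoints are uniformly distributed in their respective children.
They also lie on a line parallel to the split axis, at a distance of $U$ times the parent's width.
The mean value theorem on this line, together with $\E U=1/2$, is all that the bias calculation requires.

This article contributes the following:
\begin{enumerate}
\item A short, self-contained proof of Wycoff's theorem under its original assumptions, with a smaller bias term.
\item Two supplements which that proof does not use: a verification of the assumptions for uniform inputs, with its consequences, and an example showing why the assumption on node means is needed.
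\end{enumerate}
Section \ref{sec:bg} reviews related work and Section \ref{sec:est} defines the estimator.
The results are stated in Section \ref{sec:theory} and discussed in Section \ref{sec:disc}.
Appendix \ref{app:proofs} contains the assumptions and the entire proof of the theorem, and Appendix \ref{app:extra} contains the supplements.

\section{Background}\label{sec:bg}

\subsection{Gradients from Tree-Based Models}

The only earlier proof of the theorem that we know is that of \citet{wycoff}, which is based on a multivariate Taylor expansion.
We take from that paper the estimator, the assumptions, and the separation of the error into a bias and a sampling error.
Other authors work with the predictions of a model in place of its internal nodes.
\citet{baptista} analyze gradient estimates formed from a fitted Mondrian forest, and \citet{hentschel} computes integrated gradients of a tree by summing its jumps along a path.

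\subsection{Differences of Local Averages}

Up to normalization, a difference of sibling means is a Haar coefficient, and the link between trees and Haar bases appears in \citet{donoho}.
On dyadic grids, \citet{sauer} show that rescaled Haar coefficients approximate the gradient of a smooth function.

The closest antecedent of our argument is much older.
In one dimension, the scaled difference between the averages of $f$ over adjacent intervals is twice a second divided difference of an antiderivative of $f$.
Schwarz's mean value theorem says that this equals a value of $f'$, and the Genocchi--Hermite formula writes it as an average of $f'$; see \citet[Sections 8 and 9]{deboor}.
Our pairing is a probabilistic version of this classical fact, applied along each line parallel to the split axis.
We do not invoke either result, and what we add is the use of the pairing to analyze the TBGE.

\subsection{Median Trees}

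If the observations that set the thresholds of a median tree are discarded, uniform inputs remain uniform within each node.
This principle underlies the analyses of \citet{duroux} and \citet{walther}.
We borrow it in Appendix \ref{app:extra}, where we keep those observations and bound their effect.

\section{Derivatives and Integrals from a Tree}\label{sec:est}

We observe $y_n=f(\x_n)+\epsilon_n$ with $\x_n\in[0,1]^P$ for $n=1,\dots,N$, and grow a tree with root at depth $0$ and leaves at depth $S=S(N)$.
Each node is a box.
A split along variable $p$ at threshold $\tau$ sends the points $\z$ with $z_p\le\tau$ to the left child and the others to the right child.
We write $\partial_p$ for $\partial/\partial x_p$ and $\e_p$ for the $p$th coordinate vector.

\subsection{Differentiation}

Fix a point $\x\in[0,1]^P$ and a variable $p$.
Let $A$ be the deepest node that contains $\x$ and is split along $p$.
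Denote its extent along that variable by $[l,u]$, its threshold by $\tau$, its width by $w=u-l$, and its Euclidean diameter by $d$.
If $\hat\mu_l$ and $\hat\mu_r$ are the mean responses in its children, the $p$th entry of the TBGE $\tilde\nabla f(\x)$ is
\[
\tilde\partial_p f(\x):=\frac{2(\hat\mu_r-\hat\mu_l)}{w}\,.
\]
We write $\mu_l$ and $\mu_r$ for the averages of $f$ under the uniform distributions on the two children.

\subsection{Integration}

Active subspace matrices and integrated gradients both have the form $\mathcal I=\int h(\nabla f)\,d\nu$, where $\nu$ is a probability measure on the cube and $h$ is a continuous vector- or matrix-valued function.
Wycoff's partition-based estimator is $\hat{\mathcal I}=\int h(\tilde\nabla f)\,d\nu$.
This is a finite sum over nodes, in which we count each boundary point in the node to which the tree sends it.

\section{Asymptotic Analysis}\label{sec:theory}

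As in \citet{wycoff}, the tree cycles through the variables and splits each node at a median of its observations.
The assumptions, stated in Appendix \ref{app:proofs}, say that the depth grows slowly (Assumption 0), that the sides of $A$ have order $2^{-S/P}$ (Assumption 1), and that node means converge at the square root rate while $\Vert\nabla^2 f\Vert\le H$ (Assumption 2).

\begin{theorem}\label{thm:main}
Fix $\x\in[0,1]^P$ and $p\in\{1,\dots,P\}$.
If $\Vert\nabla^2f\Vert\le H$ on the cube, then whenever $\tilde\partial_pf(\x)$ is defined,
\begin{equation}\label{eq:finite}
\bigl|\tilde\partial_p f(\x)-\partial_p f(\x)\bigr|
\le \frac{2}{w}\bigl(|\hat\mu_l-\mu_l|+|\hat\mu_r-\mu_r|\bigr)+Hd\,.
\end{equation}
Consequently, Assumptions 0, 1 and 2 imply
\begin{equation}\label{eq:rate}
\tilde\partial_p f(\x)=\partial_p f(\x)
+\Op\left(\frac{2^{\frac{P+2}{2P}S(N)}}{\sqrt N}+\sqrt P\,2^{-\frac{S(N)}{P}}\right).
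\end{equation}
\end{theorem}

Theorem 4.1 of \citet{wycoff} is \eqref{eq:rate} with $P$ in place of $\sqrt P$.
Its proof expands $f$ about $\x$ with a quadratic remainder and integrates the expansion over each child.
It then computes the two centroids, cancels the linear terms in the other $P-1$ variables, bounds both remainders, and controls their ratio to $w$ through the shape of the node.
The pairing removes these steps, because the other variables are held fixed from the start.

The difference between the arguments shows in their conclusions.
Bounding the two remainders separately gives a bias of order $Hd^2/w$, which is unbounded for thin nodes of a given diameter.
The bias $Hd$ in \eqref{eq:finite} is smaller by the aspect ratio $d/w$, which equals $\sqrt P$ for a cube.
This dependence on $P$ is the right one.
For $P\ge2$, take $f(\z)=Hz_1(z_2+\dots+z_P)/\sqrt{P-1}$, $A=[0,w]^P$, $\x=\mathbf 0$ and $p=1$.
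Then the bias is $Hw\sqrt{P-1}/2$, while $Hd=Hw\sqrt P$.

For uniform inputs, the assumptions on the nodes can be checked directly, even for trees deeper than Assumption 0 allows.

\begin{corollary}\label{cor:unif}
Let the inputs be i.i.d.\ uniform on $[0,1]^P$, and let each node be split at its lower median.
Suppose that, given the inputs, the errors are independent and centered with variances at most $v<\infty$, and that $\Vert\nabla^2f\Vert\le H$.
\begin{enumerate}
\item[(a)] If $S=\lfloor\frac{P}{P+4}\log_2N\rfloor$, then $\tilde\nabla f(\x)=\nabla f(\x)+\Op(N^{-1/(P+4)})$ for each $\x$.
\item[(b)] Under Assumption 0, $\sup_\x\Vert\tilde\nabla f(\x)-\nabla f(\x)\Vert=\Op(2^{-S/P})$, and $\hat{\mathcal I}\to\mathcal I$ in probability for every continuous $h$ and every $\nu$.
\end{enumerate}
\end{corollary}

The rate in (a) is the optimal pointwise rate of \citet{stone} for a first derivative under second-order smoothness.
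Part (b) is a version of Wycoff's Theorem 4.2 for uniform inputs, with continuity of $h$ in place of a growth condition.

\section{Discussion}\label{sec:disc}

\textbf{Summary:} The population version of the TBGE is an average of finite differences along the split axis.
Its bias is therefore at most the variation of one partial derivative over one node, and the convergence rate follows by substitution.

\textbf{Limitations:} Like the original theorem, \eqref{eq:rate} takes the accuracy of the node means as a hypothesis.
That hypothesis restricts the inputs as well as the errors (Remark 2), and we verify it only for uniform inputs (Remark 1).
For fixed $P$, replacing $P$ by $\sqrt P$ improves only a constant.

\textbf{Future Work:} Inequality \eqref{eq:finite} holds for any axis-aligned splitting rule, including rules that use the responses.
A rate for CART would follow from bounds on the widths, diameters and mean errors of its nodes.

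\appendix

\section{Proof of the Main Theorem}\label{app:proofs}

Nodes at depth $k$ are split along variable $1+(k\bmod P)$.
Once $S>P$, the node $A$ of Section \ref{sec:est} therefore exists, and its depth $D$ satisfies $S-P\le D<S$.

\begin{ass0}
$S(N)\to\infty$ and $S(N)/\log N\to0$.
\end{ass0}

\begin{ass1}
For each $\varepsilon>0$ there are $C_-,C_+>0$ such that, for all large $N$, with probability above $1-\varepsilon$ every side of $A$ has length between $C_-2^{-D/P}$ and $C_+2^{-D/P}$.
\end{ass1}

\begin{ass2}
(i) Both $\hat\mu_l-\mu_l$ and $\hat\mu_r-\mu_r$ are $\Op(\sqrt{2^S/N})$.
(ii) The function $f$ is twice differentiable on $[0,1]^P$, and its Hessian has operator norm at most $H$.
\end{ass2}

These are the assumptions of \citet{wycoff} in the form in which the original proof invokes them.
That paper writes Assumption 1 for a generic node and applies it to $A$.
It states Assumption 2(i) in words, and spells it out as above in the course of the proof.

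\begin{proof}[Proof of Theorem \ref{thm:main}]
Hold the data fixed.
Draw $\Z$ uniformly from the cut $\{\z\in A:z_p=\tau\}$, which is a single point if $P=1$, and independently draw $U$ uniformly from $[0,1]$.
The points
\[
\Z_l=\Z-U(\tau-l)\,\e_p
\qquad\text{and}\qquad
\Z_r=\Z+U(u-\tau)\,\e_p
\]
are uniform on the left and right child of $A$, and $\Z_r-\Z_l=Uw\,\e_p$.
By the Hessian bound, $\partial_pf$ stays within $Hd$ of $\partial_pf(\x)$ on $A$, so the mean value theorem gives
\[
\bigl|f(\Z_r)-f(\Z_l)-Uw\,\partial_pf(\x)\bigr|\le Uw\,Hd\,.
\]
Averaging over $(\Z,U)$ and dividing by $\E[Uw]=w/2$, we get
\[
\Bigl|\frac{2(\mu_r-\mu_l)}{w}-\partial_pf(\x)\Bigr|\le Hd\,,
\]
and \eqref{eq:finite} follows by the triangle inequality.

Since $S-P\le D<S$, Assumption 1 gives $1/w=\Op(2^{S/P})$ and $d=\Op(\sqrt P\,2^{-S/P})$.
Substituting these and Assumption 2(i) into \eqref{eq:finite} yields \eqref{eq:rate}.
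\end{proof}

From Assumption 0 we used only that $S>P$ for large $N$.

\section{Additional Results on the Assumptions}\label{app:extra}

The proof of Theorem \ref{thm:main} does not depend on this section.

\subsection{Uniform Inputs}

\citet[Remark 1]{wycoff} treats Assumption 1 for uniform inputs when $S=o(\log N)$.
The next remark also covers Assumption 2(i), and allows deeper trees.

\begin{rem1}
In the setting of Corollary \ref{cor:unif}, Assumptions 1 and 2 hold if $S\to\infty$ and $S^22^S/N\to0$.
\end{rem1}

\begin{proof}
Call an observation a \emph{pivot} if it sets a threshold.
Let $\F_k$ record the label and position of the pivot of each split at depth less than $k$, and the depth-$k$ node to which each observation is sent.
Moving the other observations within the interiors of their depth-$k$ nodes changes no comparison with an ancestor's threshold, so by induction on depth it leaves this record unchanged.
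The positions compatible with a record thus form a product of boxes, up to a null set.
Hence, given $\F_k$, the other observations are independent and uniform on their nodes.

Condition on $\F_k$, where $k\le S$, and let $B$ be a node at depth $k$.
Almost surely it holds $m\ge\lfloor N2^{-k}\rfloor$ observations, and at most $k$ of them are recorded pivots, one for each ancestor.
For large $N$ we have $k\le\sqrt m$ at every depth.
Let $\delta_B$ be the absolute difference between the mean response in $B$ and the uniform average of $f$ on $B$, and put $M=\max|f|$.
Treating the uniform observations, the pivots and the errors in turn gives
\begin{equation}\label{eq:delta}
\E[\delta_B\mid\F_k]\le\frac{M}{\sqrt m}+\frac{2Mk}{m}+\sqrt{\frac vm}\le\frac{3M+\sqrt v}{\sqrt m}\,.
\end{equation}
The children of $A$ are determined by $\F_{D+1}$, so Markov's inequality gives Assumption 2(i).

If $k<S$, rescale the side along which $B$ is split to $[0,1]$.
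Let $G$ be the empirical distribution function of that coordinate in $B$, so that the rescaled threshold is $V=\min\{t:G(t)\ge1/2\}$.
For $t\in[0,1]$, the conditional mean of $G(t)$ is within $k/m$ of $t$ and its conditional variance is at most $1/(4m)$.
Thus $\E[(G(t)-t)^2\mid\F_k]\le2/m$.
If $|V-1/2|>s$, then $|G(t)-t|\ge s$ at one of the points $t=1/2\pm s$, which has conditional probability at most $4/(ms^2)$.
Writing $\eta_B=|2V-1|$, we obtain
\begin{equation}\label{eq:eta}
\E[\eta_B\mid\F_k]\le2\int_0^\infty\min\Bigl(1,\frac4{ms^2}\Bigr)ds=\frac8{\sqrt m}\,.
\end{equation}
The depth-$k$ node containing $\x$ is determined by $\F_k$.
Summing a geometric series, the total $T$ of the $\eta_B$ along the path of $\x$ therefore has $\E T=O(\sqrt{2^S/N})\to0$.
Each side of $A$ is a product of $j$ factors $(1\pm\eta_B)/2$ from this path, where $|j-D/P|<1$, and so lies between $2^{-j}(1-T)$ and $2^{-j}e^T$.
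When $T\le1/2$, which has probability tending to one, the bounds of Assumption 1 hold with $C_-=1/4$ and $C_+=4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unif}]
(a) Remark 1 applies and $S>P$ for large $N$, so \eqref{eq:rate} holds.
Both of its terms have order $N^{-1/(P+4)}$.

(b) Add $\delta_B$ over all nodes and $\eta_B$ over all internal nodes.
By \eqref{eq:delta}, \eqref{eq:eta} and Assumption 0, the total has expectation
\[
O\bigl(2^S\sqrt{2^S/N}\bigr)=N^{-1/2+o(1)}=o(2^{-2S/P})\,.
\]
With probability tending to one, it is therefore at most $2^{-2S/P}\le1/2$.
On that event $T\le1/2$ on every path, so $w\ge2^{-S/P}/4$ and $d\le8\sqrt P\,2^{-S/P}$ for all $\x$ and $p$.
By \eqref{eq:finite}, every entry of $\tilde\nabla f-\nabla f$ is then at most $8(1+H\sqrt P)2^{-S/P}$ in absolute value throughout the cube.
Finally, $h$ is uniformly continuous on a compact neighborhood of the range of $\nabla f$, so $\hat{\mathcal I}\to\mathcal I$ in probability.
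\end{proof}

\subsection{Nonuniform Inputs}

\citet{wycoff} offers independent, centered errors as an example of when Assumption 2(i) holds.
Since $\mu_l$ and $\mu_r$ are uniform averages, a condition on the inputs is needed too, and Assumption 1 does not supply it.

\begin{rem2}
If Assumption 2(i) is dropped, the TBGE can be inconsistent even with i.i.d.\ inputs and no noise.
\end{rem2}

\begin{proof}
Take $P=1$, $f(z)=z$ and $x=1/2$.
Let the input density be $2/3$ on $[0,1/2]$ and $4/3$ on $(1/2,1]$, and consider first the tree built from population medians.
Its root splits at $5/8$, and the mean responses in the children are $17/48$ and $39/48$, so the scaled difference is $11/12$.
The left child splits at $3/8$.
The depth-two node containing $x$ is thus $(3/8,5/8]$, which carries a copy of the original distribution, shrunk about $x$.
By induction, the scaled difference is $11/12$ at every even depth along the path of $x$.
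Moreover, every depth-$k$ node has mass $2^{-k}$, and hence length between $\frac34\,2^{-k}$ and $\frac32\,2^{-k}$.

Up to any fixed depth, the sample thresholds and node means converge almost surely to these population values, by the Glivenko--Cantelli theorem.
Let $S(N)\to\infty$ through odd values sufficiently slowly.
Then Assumptions 0, 1 and 2(ii) hold, with $C_-=1/2$ and $C_+=2$, but $\tilde\partial_1f(x)\to11/12$ in probability while $f'(x)=1$.
\end{proof}

\end{document}
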